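# Path Law Matching Controls Activation Error at a Sharp Polynomial Rate

Claude

*Autonomous unpublished manuscript*

## Abstract

The Kolmogorov loss compares activation trajectories through maximum mean discrepancies (MMD) on contiguous groups of layers. When the full trajectory has positive weight, the loss is known to tend to zero exactly under weak convergence to the reference path law. We replace this weight assumption by a necessary and sufficient condition, and we prove rates of convergence. For a bounded shared input and a reference network made of ReLU, smooth MLP, attention and normalization layers, the expected truncated error of any steered trajectory is at most a constant times the loss to the power $1/8$. The exponent is optimal and independent of depth and width. Matching adjacent layers suffices. The bound holds for the Gaussian kernel, which admits no such power bound for general laws. For generic nonlinear ReLU networks with an input density bounded above and below, the exact exponent is $1/5$. In contrast, matching only the joint law of input and output gives no power bound, even for a network with three neurons.

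## 1 Introduction

Activation steering changes the behavior of a language model by editing its hidden states. The edits are often fitted by matching distributions, although their purpose is to produce the right state on each input. How small must a distributional loss be before the individual trajectories are accurate?

Anonymous (2026), cited below as PLM, introduced the Kolmogorov loss for this setting. Their main result (PLM, Theorem 4.3) shows that the loss identifies the reference path law and detects weak convergence, provided that the full trajectory has positive weight. They also show that a loss below some threshold forces a small output error (PLM, Theorem 4.5). Neither result gives a rate.

General comparisons between MMD and Wasserstein distance suggest that any rate should be very poor. On a ball in $\mathbb R^D$, a bound $W_1\le C\,\mathrm{MMD}^{\delta}$ for all pairs of laws requires $\delta\le 2/D$ for every bounded kernel (Vayer & Gribonval, 2023). The recent exponents for energy kernels decay with $D$ (Letrouit & Mérigot, 2026). Pegoraro (2026) determines sharp inverse bounds for Matérn-type kernels and shows that the Gaussian kernel admits no positive exponent. For trajectories, $D$ is the total number of recorded activations.

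In this work, we show that these obstructions disappear when the reference is a network and the input is shared. Our main contributions are:

1. **Exact identification.** We characterize the weights and reference laws for which the conclusion of PLM's theorem holds (Theorem 4.1).
2. **Polynomial rates.** We bound the trajectory error by a power of the loss that does not depend on depth or width (Theorem 4.3). The steered trajectory need not be bounded, continuous or Markov. For bounded trajectories and ReLU networks we also give explicit constants (Proposition 4.8).
3. **Matching lower bounds.** We determine the exact order for generic ReLU networks (Theorem 4.5). We also prove that the general exponent is optimal and that hidden layers cannot be omitted (Theorem 4.6).

## 2 A Quantitative Framework for Path Law Matching

### 2.1 Trajectories and the Kolmogorov loss

The reference trajectory is $X=(X_0,\dots,X_L)$, where $L\ge1$,
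$$X_0\sim\mu,\qquad X_\ell=f_\ell(X_{\ell-1})\in\mathbb R^{d_\ell}.$$
We write $X=F(X_0)$ and denote its law by $\mathcal D_r$. A *steered trajectory* is any random vector $Y=(Y_0,\dots,Y_L)$ of the same dimensions, defined jointly with $X$. It *shares the input* if $Y_0=X_0$.

A *group* is an interval $I=\{a,\dots,b\}\subseteq\{0,\dots,L\}$, and $X_I=X_{a:b}$ denotes the corresponding coordinates. Given bounded continuous positive definite kernels $K_I$ and weights $w_I\ge0$ with sum one, the population Kolmogorov loss is
$$\mathcal L(Y)=\sum_I w_I\,\mathrm{MMD}^2_{K_I}\big(\mathrm{Law}(Y_I),\mathrm{Law}(X_I)\big).$$
A group is *active* if $w_I>0$. The weights are *linked* if every pair $\{\ell-1,\ell\}$ lies in an active group. Examples are the adjacent pairs alone, the full trajectory alone, and all groups together.

PLM take $K_I$ to be a product of layer kernels whose reproducing kernel Hilbert spaces are dense subspaces of $C_0$. Each $\mathrm{MMD}_{K_I}$ then metrizes weak convergence (Szabó & Sriperumbudur, 2018; Simon-Gabriel et al., 2023). Their theorem says that if $\{0,\dots,L\}$ is active, then $\mathcal L(Y^n)\to0$ exactly when $\mathrm{Law}(Y^n)\Rightarrow\mathcal D_r$.

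Their steering maps leave the input unchanged. Convergence is therefore possible only when the source input has law $\mu$, and then the two trajectories can be driven by the same input.

### 2.2 Why weak convergence is insufficient

Weak convergence does not say what a given positive loss guarantees. To measure this, define
$$\mathcal E(Y)=\mathbb E\big[1\wedge|Y-X|\big],\qquad \mathcal E_0(Y)=\mathbb E\big[1\wedge|Y_0-X_0|\big],$$
where $|\cdot|$ is the Euclidean norm. Let $W$ be the transport distance with cost $1\wedge|y-x|$, which metrizes weak convergence. If the input is shared and $F$ is Lipschitz on the support of $\mu$, then
$$W(\mathrm{Law}(Y),\mathcal D_r)\le\mathcal E(Y)\le(1+\mathrm{Lip}\,F)\,W(\mathrm{Law}(Y),\mathcal D_r).\tag{1}$$
The second inequality holds because $|y-F(y_0)|\le(1+\mathrm{Lip}\,F)|y-x|$ whenever $x=F(x_0)$. Upper and lower bounds on $\mathcal E$ are thus also bounds on the distance between path laws.

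For rates, we use kernels $K_I(z,z')=\int e^{i\xi\cdot(z-z')}\lambda_I(\xi)\,d\xi$ with an even integrable density $\lambda_I\ge0$. We consider two conditions on the active groups.

- **(K1)** For some $c>0$, $\lambda_I(\xi)\ge c\,e^{-|\xi|^2/c}$ for all $\xi$.
- **(K2)** All moments of $\lambda_I$ are finite.

Upper bounds use (K1), and lower bounds use (K2). Gaussian, rational quadratic, Laplace and Matérn kernels are scale mixtures of Gaussians, so they satisfy (K1). The first two also satisfy (K2). Both conditions survive tensor products and invertible rescaling, so they cover the interval kernels of PLM with finite positive scales.

## 3 From Layer Equations to Certificates

A Gaussian MMD tests against analytic functions. An analytic function that vanishes on the graph of $y=u_+$ also vanishes on both full lines $y=0$ and $y=u$, so it cannot tell which line is correct. We therefore use two tests. The equation $y(y-u)=0$ places $(u,y)$ on one of the lines. The wrong line always lies below the correct one, so the mean of $y$ detects it:
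$$|y-u_+|\le (u_+-y)+2\,|y(y-u)|^{1/2}.$$
The following definition extends this inequality to other layers.

**Definition 3.1 (Certificate).** Let $A\subset\mathbb R^p$ be compact, and let $f$ be an $\mathbb R^q$-valued map that is Lipschitz on a neighborhood of $A$. Let $m\ge1$ and $\rho>0$. A *certificate of type $(m,\rho)$* for $f$ on $A$ consists of a function $v\in C^1(\mathbb R^{p+q})$ and an entire map $H:\mathbb C^{p+q}\to\mathbb C^k$ with real Taylor coefficients such that, for some $C$:

1. $|H(\zeta)|\le C\exp(C|\zeta|^\rho)$ for all $\zeta$;
2. $H(x,f(x))=0$ for all $x\in A$;
3. on a neighborhood of $\{(x,f(x)):x\in A\}$,
$$|y-f(x)|\le v(x,f(x))-v(x,y)+C|H(x,y)|^{1/m}.\tag{2}$$

**Proposition 3.2.** *The following layers have certificates on a compact set $A$.*

1. *If each coordinate of $f$ is a maximum of $m$ affine functions, then $f$ has type $(m,1)$.*
2. *If $f_i=P_i/Q_i$, where $P_i,Q_i$ are real entire functions satisfying the growth bound with exponent $\rho$ and $Q_i$ has no zero on $A$, then $f$ has type $(1,\rho)$.*
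3. *If $f(x)=Tx/\sqrt{|Tx|^2+\sigma}$, where $T$ is linear, $\sigma\ge0$ and $Tx\ne0$ on $A$, then $f$ has type $(1,1)$.*
4. *If $f$ and $g$ have types $(m,\rho)$ and $(m',\rho')$, then $x\mapsto(f(x),g(x))$ has type $(m\vee m',\rho\vee\rho')$.*

**Remark 3.3.** Part 1 covers ReLU and leaky ReLU layers with $m=2$, as well as max pooling. The quotients in part 2 are closed under sums and products. They therefore include the following complete residual sublayers:

- MLPs with one hidden layer of sigmoid, tanh, SiLU or SwiGLU units ($\rho=1$);
- the same with GELU units ($\rho=2$) or their usual tanh approximation ($\rho=3$);
- multi-head softmax attention on a fixed number of tokens ($\rho=2$).

Part 3 covers RMSNorm on nonzero states and LayerNorm on nonconstant states, with gains and biases absorbed into the next layer. Part 4 carries a residual stream past a normalization.

## 4 Theoretical Analysis

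All proofs are in Appendix A. We first determine when the qualitative conclusion holds. In the next theorem only, $X$ may have an arbitrary law $\mathcal D_r$.

**Theorem 4.1 (Exact condition for identification).** *Suppose that $\mathrm{MMD}_{K_I}$ metrizes weak convergence for each active $I$. List the inclusion-maximal active groups as $I_j=\{a_j,\dots,b_j\}$, with $a_1<\dots<a_p$. The following are equivalent.*

1. *$\mathcal D_r$ is the only law with zero loss.*
2. *For every sequence, $\mathcal L(Y^n)\to0$ if and only if $\mathrm{Law}(Y^n)\Rightarrow\mathcal D_r$.*
3. *The groups $I_j$ cover $\{0,\dots,L\}$. Moreover, for each $j<p$ and almost every value of $X_{I_j\cap I_{j+1}}$, at least one of the conditional laws of $X_{0:a_{j+1}-1}$ and $X_{b_j+1:L}$ is a point mass.*

**Remark 4.2.** An empty overlap means no conditioning. PLM's theorem is the case $p=1$. For a network with measurable layers, linked weights suffice: each overlap contains $b_j$, and $X_{b_j}$ determines all later layers. Weights that are not linked fail for the identity network with any nonconstant input.

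Our main result makes this convergence quantitative. Fix a compact set $A_0$ and put $A_\ell=f_\ell(A_{\ell-1})$.

**Theorem 4.3 (Polynomial rate).** *Assume (K1) and linked weights. Suppose that each $f_\ell$ has a certificate of type $(m_\ell,\rho_\ell)$ on $A_{\ell-1}$. Let $\alpha>0$ satisfy*
$$\alpha\le\frac1{4m_\ell}\quad\text{and}\quad\alpha<\frac1{2m_\ell\rho_\ell}\qquad(\ell=1,\dots,L).$$
*There is a constant $C$ such that, for every input law $\mu$ on $A_0$ and every steered trajectory $Y$,*
$$\mathcal E(Y)\le C\big(\mathcal E_0(Y)+\mathcal L(Y)^\alpha\big).\tag{3}$$
*In particular, for any composition of ReLU layers and the MLP, attention and normalization layers of Remark 3.3, every $Y$ that shares the input satisfies*
$$W(\mathrm{Law}(Y),\mathcal D_r)\le\mathcal E(Y)\le C\,\mathcal L(Y)^{1/8}.$$

**Remark 4.4.** The worst single layer sets the exponent, and composition does not reduce it. The constant depends on the network, $A_0$, $\alpha$, the kernels and the weights. If the trajectories share the input and lie in a common compact set, as in PLM's Theorem 4.5, then $\mathbb E|Y_L-X_L|^2\le C'\mathcal L(Y)^\alpha$. For the networks just listed, the threshold that guarantees squared output error below $\Delta$ can therefore be taken to be $c\Delta^8$. PLM prove only that a positive threshold exists.

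The worst input laws concentrate near the kinks of the network. With a bounded density, we can find the exact order for each individual ReLU network.

**Theorem 4.5 (Exact order for ReLU networks).** *Assume (K1), (K2) and linked weights. Let $f_\ell(x)=(W_\ell x+b_\ell)_+$. Let $\mu$ be supported on a convex body $\Omega$, with a density bounded above and below there by positive constants. Suppose that $F$ is not affine on $\Omega$ and that no preactivation vanishes on a nonempty open subset of $\Omega$. Then, as $\tau\downarrow0$,*
$$\sup\{\mathcal E(Y):Y_0=X_0,\ \mathcal L(Y)\le\tau\}\asymp\tau^{1/5}.$$

The condition on preactivations excludes only finitely many values of each bias once the other parameters are fixed. The next theorem shows what cannot be improved in general.

**Theorem 4.6 (Optimal exponents and the role of hidden layers).** *Assume (K2), and consider trajectories that share the input.*

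1. *For any network and any nonatomic $\mu$, inequality (3) fails for every $\alpha>1/4$.*
2. *For $m\ge2$, the one-layer network $f_1(u)=\max(0,u_1,\dots,u_{m-1})$ has a compactly supported input law for which (3) fails for every $\alpha>1/(4m)$.*
3. *Let $X_0=(u_1,u_2)$ be uniform on $[-1,1]^2$, and let*
$$X_1=\big((u_1)_+,(u_1-u_2)_+\big),\qquad X_2=(X_{1,1}-X_{1,2})_+.$$
*For any kernel $K$ on $\mathbb R^3$ satisfying (K2), there are no $C,\alpha>0$ such that every $Y$ satisfies*
$$\mathbb E[1\wedge|Y_2-X_2|]\le C\,\mathrm{MMD}_K\big(\mathrm{Law}(Y_0,Y_2),\mathrm{Law}(X_0,X_2)\big)^\alpha.$$

**Remark 4.7.** Part 2 with $m=2$ shows that $1/8$ is optimal for a single ReLU neuron. In part 3, the joint law of input and output does identify the output function. It nevertheless gives no polynomial guarantee, whereas matching adjacent layers gives exponent $1/8$. All the lower bounds in Theorems 4.5 and 4.6 remain valid when $Y$ must be a measurable function of the input.

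Finally, we give explicit constants in a bounded setting. Here $|\cdot|_1$ is the $\ell^1$ norm.

**Proposition 4.8 (Explicit constants).** *Consider a ReLU network with all widths equal to $d$ and $\|W_\ell\|_{\ell^1\to\ell^1}\le\Lambda$, where $\Lambda\ge1$. Suppose that $Y_0=X_0$ and that all biases and all coordinates of $X$ and $Y$ lie in $[-B,B]$. Give each adjacent pair weight $1/L$ and kernel $\exp(-|z-z'|^2/2s^2)$, with $s\ge4B\sqrt{Ld}$. Then, for every $\ell$,*
$$\frac1d\,\mathbb E|Y_\ell-X_\ell|_1\le20\,s\,L\,\Lambda^L\,\mathcal L(Y)^{1/8}.$$

## 5 Conclusion

We characterized when the Kolmogorov loss identifies a path law, and showed that for standard networks it controls the trajectory error with a sharp exponent independent of dimension. The rates concern the population loss and a bounded reference input. They bound the error of the trajectory that enters the loss, so fitting on cached activations still needs a separate comparison with the actual forward pass. For Gaussian and rational quadratic kernels, our result for transformers also requires states to be recorded after each sublayer and each normalization. We leave open whether recording only complete smooth transformer blocks suffices for these kernels.

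## A Proofs for the Theoretical Analysis

Constants $C$ may change from line to line and never depend on $Y$. We use two standard facts about kernels.

First, if $\varphi_Z$ denotes the characteristic function of $Z$, then (Sriperumbudur et al., 2010, Corollary 4)
$$\mathrm{MMD}^2_{K_I}(\mathrm{Law}(Y_I),\mathrm{Law}(X_I))=\int|\varphi_{Y_I}-\varphi_{X_I}|^2\lambda_I\,d\xi.\tag{4}$$
Let $\varepsilon_I\le\sqrt2$ be the MMD between these laws for the kernel $\exp(-|z-z'|^2/2s^2)$. Under (K1), formula (4) shows that for a suitable fixed $s$,
$$\varepsilon_I\le C\mathcal L(Y)^{1/2}\qquad\text{for every active }I.\tag{5}$$

Second, put $\omega(z)=\exp(-|z|^2/2s^2)$. For every real polynomial $G=\sum_\beta G_\beta z^\beta$, the function $G\omega$ lies in the Hilbert space of this Gaussian kernel (Steinwart et al., 2006), and
$$\|G\omega\|^2=\sum_\beta\beta!\,s^{2|\beta|}G_\beta^2,\qquad|\mathbb E(G\omega)(Y_I)-\mathbb E(G\omega)(X_I)|\le\varepsilon_I\|G\omega\|.\tag{6}$$

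### A.1 Proof of Proposition 3.2

**Maxima.** Write $f_i=\max_{j\le m}a_{ij}$. Take $H_i=\prod_j(y_i-a_{ij}(x))$ and $v=\sum_iy_i$. If $y_i>f_i(x)$, every factor of $H_i$ is at least $y_i-f_i(x)$. Hence
$$|y_i-f_i(x)|=f_i(x)-y_i+2(y_i-f_i(x))_+\le f_i(x)-y_i+2|H_i|^{1/m}.\tag{7}$$
Summing over $i$ gives (2).

**Quotients.** Take $H_i=Q_i(x)y_i-P_i(x)$ and $v=0$. Near $A$, each $|Q_i|$ is bounded below, which gives (2).

**Normalization.** Take $v=0$ and
$$H=(|Tx|^2+\sigma)yy^\top-(Tx)(Tx)^\top=(|Tx|^2+\sigma)(yy^\top-ff^\top),$$
where $f=f(x)$. This is a polynomial map. With $a=y-f$ and $b=y+f$, we have $yy^\top-ff^\top=(ab^\top+ba^\top)/2$, whose Frobenius norm is at least $|a||b|/\sqrt2$. Both $|b|$ and $|Tx|$ are bounded below near the graph, so (2) follows.

**Concatenation.** Add the two functions $v$, stack the two maps $H$, and shrink the neighborhood until $|H|\le1$. ∎

### A.2 Proof of Theorem 4.1

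**(3) implies (1).** Suppose that $\mathcal L(Y)=0$, so that $Y_{I_j}$ and $X_{I_j}$ have the same law for all $j$. We show by induction that $Y_{0:b_j}$ and $X_{0:b_j}$ have the same law. This holds for $j=1$, since $a_1=0$.

For the induction step, condition on the coordinates in $I_j\cap I_{j+1}$. The conditional law of the block $0:a_{j+1}-1$ is the same for $X$ and $Y$ by induction. So is that of the block $b_j+1:b_{j+1}$, by equality on $I_{j+1}$. Almost surely one of these two laws is a point mass, and then their only coupling is the product. This proves equality on $0:b_{j+1}$. Finally, $b_p=L$.

**(1) implies (3).** If a layer is not covered, translating it changes the law without changing the loss. So the groups cover all layers.

Suppose that the conditional requirement fails at $j$. Split $X=(U,S,V)$ into the coordinates before, in and after the overlap. A law that is not a point mass gives some rational box a probability in $(0,1)$. By countability, there are boxes $E,E'$ such that
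$$q(S)=\mathbb P(U\in E\mid S)\quad\text{and}\quad q'(S)=\mathbb P(V\in E'\mid S)$$
both lie in $(0,1)$ with positive probability.

Let $Q$ be the law that has the reference marginals on $(U,S)$ and $(S,V)$ and makes $U,V$ conditionally independent given $S$. The measure with density
$$1+(\mathbf 1_E(u)-q(s))(\mathbf 1_{E'}(v)-q'(s))$$
with respect to $Q$ is a different probability law with the same two marginals. Every active group lies within $(U,S)$ or $(S,V)$. Both laws therefore have zero loss, contradicting (1).

**(1) is equivalent to (2).** Assume (1), and let $\mathcal L(Y^n)\to0$. Every active marginal converges weakly. The active groups cover all layers, so the sequence is tight. Each subsequential limit has zero loss and hence equals $\mathcal D_r$. Conversely, weak convergence passes to every marginal and gives $\mathcal L(Y^n)\to0$. Finally, (2) implies (1) by taking constant sequences. ∎

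### A.3 Proof of Theorem 4.3

The first lemma shows that a small loss forces the layer equations to hold approximately.

**Lemma A.1.** *Let $H$ be an entire map of the coordinates in $I$, with real coefficients and $|H(\zeta)|\le C\exp(C|\zeta|^\rho)$. Suppose that $|X_I|\le R$ and $H(X_I)=0$ almost surely. If $0<\gamma\le1$ and $\gamma<2/\rho$, then*
$$\mathbb E\big[|H(Y_I)|^2\mathbf 1_{\{|Y_I|\le R\}}\big]\le C\varepsilon_I^\gamma,$$
*where $C$ depends only on $H,\rho,R,s,\gamma$.*

*Proof.* Write $\varepsilon=\varepsilon_I$ and use the convention $0^0=1$. Cauchy's estimate on the polydisc of radius $j^{1/\rho}$ bounds the coefficients of $H$ of degree $j$ by $C^{j+1}j^{-j/\rho}$. There are at most $C^{j+1}$ monomials of degree at most $j$. Summing the tail, the Taylor polynomial $T_n$ of degree $n\ge1$ satisfies
$$\sup_{|z|\le R}|H(z)-T_n(z)|\le\eta_n:=C^nn^{-n/\rho}.$$

Put $G_n=|T_n|^2$. Since $i^i(j-i)^{j-i}\ge(j/2)^j$, its coefficients of degree $j$ are also at most $C^{j+1}j^{-j/\rho}$, uniformly in $n$. By (6) and $\beta!\le|\beta|^{|\beta|}$,
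$$\|G_n\omega\|\le N_n:=\sum_{j=0}^{2n}C^{j+1}j^{\,j(1/2-1/\rho)}.$$
The function $G_n\omega$ is nonnegative everywhere, $\omega$ is bounded below on the ball of radius $R$, and $G_n(X_I)\le\eta_n^2$. Consequently,
$$\mathbb E\big[|H(Y_I)|^2\mathbf 1_{\{|Y_I|\le R\}}\big]\le C\,\mathbb E(G_n\omega)(Y_I)+2\eta_n^2\le C(\varepsilon N_n+\eta_n^2).$$

If $\varepsilon=0$, let $n\to\infty$. If $\rho<2$, then $N_n$ is bounded, and letting $n\to\infty$ gives the bound $C\varepsilon$.

If $\rho\ge2$, then $N_n\le C^nn^{n-2n/\rho}$. For small $\varepsilon>0$, take the largest $n$ with $n^n\le1/\varepsilon$. Then $n\log n\sim\log(1/\varepsilon)$, and the bound is $C^nn^{-2n/\rho}=\varepsilon^{2/\rho-o(1)}$. For $\varepsilon$ bounded away from zero, the claim holds because $H$ is bounded on the ball. ∎

The second lemma combines inequalities for single layers without changing their exponents.

**Lemma A.2.** *Assume (K1) and linked weights, and let each $f_\ell$ be continuous on $A_{\ell-1}$. Let $v_\ell$ be $C^1$ functions, $M\ge1$ and $0<r\le1$. Let $\delta_\ell\ge0$ be Borel functions of $(x_{\ell-1:\ell},y_{\ell-1:\ell})$. Suppose that*
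$$|y_\ell-x_\ell|\le v_\ell(x_{\ell-1:\ell})-v_\ell(y_{\ell-1:\ell})+M|y_{\ell-1}-x_{\ell-1}|+M\delta_\ell\tag{8}$$
*whenever $x_{\ell-1}\in A_{\ell-1}$, $x_\ell=f_\ell(x_{\ell-1})$ and $|y_{\ell-1:\ell}-x_{\ell-1:\ell}|\le r$. Then, for every $\mu$ on $A_0$,*
$$\mathcal E(Y)\le C\Big(\mathcal E_0(Y)+\mathcal L(Y)^{1/2}+\sum_{I\text{ active}}\ \sum_{\ell:\{\ell-1,\ell\}\subseteq I}\mathbb E\big[\delta_\ell\mathbf 1_{\{|Y_I-X_I|\le1\}}\big]\Big),$$
*where $C$ does not depend on $\mu$, $Y$ or the functions $\delta_\ell$.*

*Proof.* Fix an active group $I=\{a,\dots,b\}$ with $a<b$. Let $\Gamma$ be the compact set of reference trajectories on $I$ that start in $A_a$. Below, $x\in\Gamma$ and $y$ are vectors indexed by $I$, and sums run over $a<\ell\le b$.

**Combining the layers.** Multiply (8) by $c_\ell=2(2M)^{b-\ell}$ and sum. Since $c_b=2$ and $c_\ell-Mc_{\ell+1}\ge1$, the function $V=\sum c_\ell v_\ell$ satisfies
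$$|y-x|\le V(x)-V(y)+C|y_a-x_a|+C\sum\delta_\ell\qquad\text{if }|y-x|\le r.\tag{9}$$

**Removing the restriction on $y$.** A point of $\Gamma$ is a uniformly continuous function of its first block. Hence there is $\eta\in(0,r]$ such that $\mathrm{dist}(y,\Gamma)\le\eta$ and $|y_a-x_a|\le\eta$ together imply $|y-x|\le r$.

Let $N$ be the closed $\eta$-neighborhood of $\Gamma$. Add a constant to $V$ so that $V\ge1$ on $N$. Choose a smooth $\chi$ with $\mathbf 1_\Gamma\le\chi\le\mathbf 1_N$, and put $\Psi=\chi V$. We claim that for all $x\in\Gamma$ and all $y$,
$$1\wedge|y-x|\le\Psi(x)-\Psi(y)+C(1\wedge|y_a-x_a|)+C\mathbf 1_{\{|y-x|\le1\}}\sum\delta_\ell.\tag{10}$$
There are three cases.

- If $y\notin N$, then $\Psi(x)-\Psi(y)=V(x)\ge1$.
- If $y\in N$ and $|y_a-x_a|\le\eta$, apply (9) with $\Psi(x)=V(x)$ and $\Psi(y)\le V(y)$.
- If $|y_a-x_a|>\eta$, it suffices that $C\ge(1+\sup\Psi)/\eta$.

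**Replacing $\Psi$ by a kernel test function.** The function $\Psi$ is $C^1$ with compact support. Convolve it with a real Schwartz approximate identity whose Fourier transform has compact support. This gives a function $\psi$ with bounded, compactly supported Fourier transform such that
$$\sup|\Psi-\psi|\le\tfrac14,\qquad\sup|\nabla(\Psi-\psi)|\le\tfrac12.$$
It follows that
$$|(\Psi-\psi)(x)-(\Psi-\psi)(y)|\le\tfrac12(1\wedge|y-x|).$$
Thus (10) holds with $\psi$ in place of $\Psi$ and a factor $1/2$ on the left.

The function $\psi$ is fixed and does not depend on the size of the loss. By (K1), $\lambda_I$ is bounded below on the support of $\widehat\psi$. Fourier inversion, Cauchy–Schwarz and (4) give $|\mathbb E\psi(X_I)-\mathbb E\psi(Y_I)|\le C\mathcal L(Y)^{1/2}$. Taking expectations,
$$\mathbb E[1\wedge|Y_I-X_I|]\le C\Big(\mathbb E[1\wedge|Y_a-X_a|]+\mathcal L(Y)^{1/2}+\sum\mathbb E\big[\delta_\ell\mathbf 1_{\{|Y_I-X_I|\le1\}}\big]\Big).$$

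**Passing between groups.** Suppose that the errors of layers $0,\dots,j$ obey the asserted bound, as is true for $j=0$. If $j<L$, choose an active group containing $j$ and $j+1$. Its first index is at most $j$, so the last display extends the bound to layer $j+1$. Summing over layers proves the lemma. ∎

**Proof of the theorem.** Let $(v_\ell,H_\ell)$ be the certificates. Both $f_\ell$ and $z\mapsto v_\ell(z,f_\ell(z))$ are Lipschitz near $A_{\ell-1}$. Apply (2) at $(y_{\ell-1},y_\ell)$ and use the triangle inequality. By compactness, this gives (8) for some $r$ and $M$, with
$$\delta_\ell=|H_\ell(y_{\ell-1},y_\ell)|^{1/m_\ell}.$$
Apply Lemma A.1 with $R=1+\max_{A_0}|F|$ and $\gamma=4m_\ell\alpha$. The conditions on $\alpha$ say exactly that $\gamma\le1$ and $\gamma<2/\rho_\ell$. Jensen's inequality and (5) give
$$\mathbb E\big[\delta_\ell\mathbf 1_{\{|Y_I-X_I|\le1\}}\big]\le C\varepsilon_I^{\gamma/(2m_\ell)}\le C\mathcal L(Y)^\alpha.$$
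The loss is bounded and $\alpha<1/2$, so Lemma A.2 proves (3).

For the last assertion, $\alpha=1/8$ is admissible for type $(2,1)$ and for type $(1,\rho)$ with $\rho\le3$. ∎

### A.4 Perturbations that preserve moments

The lower bounds come from one construction. Let $g:\mathbb R^k\to\mathbb R$ be continuous and positively homogeneous of degree one. Call $g$ *$n$-ambiguous* if there is a Borel function $h$ such that $h-g$ is bounded, has bounded support, is not almost everywhere zero, and
$$\int\big[P(u,h(u))-P(u,g(u))\big]\,du=0\tag{11}$$
for every polynomial $P$ of degree at most $n$.

**Lemma A.3.** *For $m\ge2$, the function $\max(0,u_1,\dots,u_{m-1})$ is $(2m-1)$-ambiguous. The function $\min(u_1,u_2)_+$ is $n$-ambiguous for every $n$.*

*Proof.* **A sufficient condition.** Let $\mathcal B$ be a family of continuous functions on $\mathbb R^k$, not all equal to $g$. Consider the following property.

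> $(*)$ If $\deg P\le n$ and $P(u,b(u))\ge P(u,g(u))$ for all $u$ and all $b\in\mathcal B$, then equality always holds.

We show that $(*)$ implies $n$-ambiguity. Let $\Phi$ be the vector of monomials of degree at most $n$. Put $a(u,b)=\Phi(u,b(u))-\Phi(u,g(u))$, and let $S$ be the linear span of these vectors. A convex cone that is a proper subset of $S$ lies in a closed half-space of $S$. By $(*)$, the vectors $a(u,b)$ therefore generate $S$ as a convex cone.

Choose finitely many generators $a(u^i,b_i)$, including one with $b_1(u^1)\ne g(u^1)$. Generating $S$ as a cone is stable under small perturbations within $S$. So there are disjoint small balls $B_i$ near the points $u^i$, with $b_1\ne g$ on $B_1$, such that the vectors $a_i=\int_{B_i}a(u,b_i)\,du$ still generate $S$.

Write $-\sum a_i$ as a nonnegative combination of the $a_i$ and rescale. This gives $\sum\theta_ia_i=0$ with every $\theta_i\in(0,1]$. By Lyapunov's theorem, the range of a nonatomic finite-dimensional vector measure is convex (Rudin, 1991, Theorem 5.5). Hence there are Borel sets $E_i\subseteq B_i$ with
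$$|E_i|=\theta_i|B_i|,\qquad\int_{E_i}a(u,b_i)\,du=\theta_ia_i.$$
Set $h=b_i$ on $E_i$ and $h=g$ elsewhere. Then $h$ has the required properties.

**The maximum.** Let $\mathcal B$ consist of all constants, let $n=2m-1$, and put $u_0=0$. Suppose that $y=g(u)$ minimizes $P(u,y)$ for every $u$. After subtracting $P(u,0)$, we may assume that $y$ divides $P$. It suffices to show that $P=0$.

Otherwise, let $Q$ be the top homogeneous part of $P$. By scaling, $g(u)$ also minimizes $Q(u,\cdot)$.

If $\deg Q$ is odd, then $Q(u,y)=-Q(-u,-y)$ is also bounded above in $y$. It is therefore constant in $y$, and so it is zero, a contradiction.

If $\deg Q$ is even, then $-g(-u)=\min_{0\le i<m}u_i$ is also a minimizer. For each $i\ge1$, there is a nonempty open set on which $u_i$ is the largest of these numbers and $u_0$ is the smallest. On that set,
$$Q(u,u_i)=Q(u,0)=0,\qquad\partial_yQ(u,u_i)=\partial_yQ(u,0)=0.$$
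These polynomial identities then hold everywhere. Thus $\prod_{i=0}^{m-1}(y-u_i)^2$ divides $Q$, contradicting $\deg Q<2m$.

**The truncated minimum.** Take $\mathcal B=\{0,u_1,u_2\}$. For $P$ satisfying the inequality in $(*)$, put $p_i(u)=P(u,u_i)-P(u,0)$. Then $p_i\ge0$ outside the positive quadrant, and $p_i\le0$ on the cone $\{0<u_i<u_{3-i}\}$.

If $p_i\neq0$, its top homogeneous part has the same signs. If that part is even, it vanishes on this cone. If it is odd, it vanishes on the second and fourth quadrants. Both are impossible for a nonzero polynomial. Hence $p_1=p_2=0$, and $(*)$ holds because $g(u)\in\{0,u_1,u_2\}$. ∎

**Scaling.** Put $h_t(u)=t\,h(u/t)$. Then $h_t$ satisfies (11). It differs from $g$ on a set of volume $O(t^k)$, on which $u$, $g(u)$ and $h_t(u)$ are $O(t)$. A change of variables and Taylor expansion of the exponential to degree $n$ give, for some $c>0$ and all $\xi\in\mathbb R^{k+1}$,
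$$\int|h_t-g|\,du=c\,t^{k+1},\qquad\Big|\int\big(e^{i\xi\cdot(u,h_t(u))}-e^{i\xi\cdot(u,g(u))}\big)du\Big|\le C|\xi|^{n+1}t^{k+n+1}.\tag{12}$$

**Removing randomization.** Some trajectories below choose between two Borel functions of $X_0$, taking the first with probability $\theta(X_0)$. For nonatomic $\mu$, there are indicators that converge to $\theta$ weak-$*$ in $L^\infty(\mu)$. Using them in place of the random choice gives deterministic trajectories whose laws converge weakly and whose errors converge. Their losses also converge, since the kernels are bounded and continuous. The lower bounds therefore hold for deterministic steering as well.

### A.5 Proof of Theorem 4.5

**Upper bound.** Fix a neuron. Let $u$ be its preactivation computed from $x_{\ell-1}$, let $\tilde u$ be the one computed from $y_{\ell-1}$, and let $z$ be its coordinate in $y_\ell$. Put $H=z(z-\tilde u)$ and $p=(z-\tilde u_+)_+$. We claim that for every $t>0$,
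$$p\le|u-\tilde u|+t\min(1,t^2/u^2)+H^2/t^3.\tag{13}$$
We may assume that $p>|u-\tilde u|$. Then $H=p(p+|\tilde u|)\ge p\max(p,|u|)$. If $|u|\le t$, then $p\le t+p^4/t^3\le t+H^2/t^3$. If $|u|>t$, then $p\le H/|u|\le t^3/u^2+H^2/t^3$. This proves (13).

Insert (13) into the identity in (7). We obtain (8), where $v_\ell$ is the sum of the coordinates of layer $\ell$, the constant $M$ does not depend on $t$, and
$$\delta_\ell=\sum_{\text{neurons of layer }\ell}\big(t\min(1,t^2/u^2)+H^2/t^3\big).$$

As a function of the input, each $u$ is affine on finitely many polyhedral pieces with nonempty interior. It is not identically zero on any piece that meets the interior of $\Omega$. The density is bounded, so $\mathbb P(|u|\le a)\le Ca$ for all $a>0$. Therefore
$$\mathbb E\min(1,t^2/u^2)\le\int_0^1\mathbb P(|u|\le t/\sqrt\theta)\,d\theta\le Ct.$$
Lemma A.1 with $\gamma=1$ and Lemma A.2 now give, for $\mathcal L(Y)\le\tau$,
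$$\mathcal E(Y)\le C\big(\tau^{1/2}+t^2+\tau^{1/2}t^{-3}\big).$$
Take $t=\tau^{1/10}$.

**Lower bound.** The map $F$ is continuous and is affine on the cells of a finite hyperplane arrangement. Since $F$ is not affine on the convex body $\Omega$, two cells that share a facet in its interior carry different affine maps. Near a generic point $\bar x$ of that facet,
$$F(x)=F_*(x)+J\,u_+,\qquad x=\bar x+u\nu+x',\quad x'\perp\nu.$$
Here $F_*$ is affine, $\nu$ is a unit normal, and $J\ne0$. The input block of $J$ is zero, because the input block of $F$ is the identity.

Take $h$ from Lemma A.3 for $g(u)=u_+$, so that $k=1$ and $n=3$. Let $\pi\ge c_0>0$ be the input density, and fix a small $r>0$. When $X_0$ satisfies $|x'|\le r$, set
$$Y=X+J\,(h_t(u)-u_+)$$
with probability $c_0/\pi(X_0)$. Otherwise set $Y=X$.

The perturbed inputs are thereby weighted by $c_0$ times Lebesgue measure. For small $t$ and fixed $x'$, the two trajectories are, wherever they differ, the same affine function of $(u,h_t(u))$ and of $(u,u_+)$. Apply (12) and integrate over $x'$. This gives $\mathcal E(Y)\asymp t^2$ and $|\varphi_{Y_I}(\xi)-\varphi_{X_I}(\xi)|\le C|\xi|^4t^5$. By (4) and (K2), $\mathcal L(Y)\le Ct^{10}$. Take $t$ to be a small multiple of $\tau^{1/10}$. ∎

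### A.6 Proof of Theorem 4.6

**Part 1.** Add $\pm t$, with an independent fair sign, to one output coordinate. For $t\le1$ we have $\mathcal E(Y)=t$. Characteristic functions change by at most $t^2|\xi|^2/2$, so $\mathcal L(Y)\le Ct^4$. Let $t\downarrow0$.

**Part 2.** Take $g=f_1$ and $h$ from Lemma A.3, with $n=2m-1$. Let $B$ be a ball centered at zero that contains the support of $h-g$. Put
$$t_j=2^{-j},\qquad p_j=\frac1{j(j+1)},\qquad\mu=\sum_{j\ge1}p_j\,\mathrm{Unif}(t_jB).$$
Define $Y^j$ by replacing $g$ with $h_{t_j}$ when the input is drawn from component $j$. By (12), (4) and (K2), for large $j$,
$$\mathcal E(Y^j)\asymp p_jt_j,\qquad\mathcal L(Y^j)\le Cp_j^2t_j^{4m}.$$
Inequality (3) would make $p_j^{1-2\alpha}t_j^{1-4m\alpha}$ bounded. This is false for $\alpha>1/(4m)$.

**Part 3.** The network computes $X_2=\min(u_1,u_2)_+$. For any $n$, take $h$ from Lemma A.3 and set $Y=(X_0,X_1,h_t(X_0))$. By (12) with $k=2$, the output error is of order $t^3$ as $t\downarrow0$, while the MMD in the statement is $O(t^{n+3})$. Given $\alpha$, choose $n$ with $\alpha(n+3)>3$. ∎

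### A.7 Proof of Proposition 4.8

Put $\kappa=dB^2/s^2\le1/(16L)$. Let $\varepsilon_\ell$ be the MMD of the pair $\{\ell-1,\ell\}$, and set
$$e_\ell=\mathbb E|Y_\ell-X_\ell|_1,\qquad q_\ell=|\mathbb EY_\ell-\mathbb EX_\ell|_1.$$
Write $(x,y)$ for the coordinates of a pair. On $[-B,B]^{2d}$ we have $e^{-\kappa}\le\omega\le1$ and $|\partial_j\omega|\le B/s^2$.

**Means.** On this cube, the map $(x,y)\mapsto(1-\omega)y$ is $2\kappa$-Lipschitz for the $\ell^1$ norms. Also $\|y_i\omega\|=s$. By (6),
$$q_\ell\le ds\,\varepsilon_\ell+2\kappa(e_{\ell-1}+e_\ell).\tag{14}$$

**Layer equations.** Let $w_i$ be row $i$ of $W_\ell$, and put $H_i=y_i(y_i-w_i\cdot x-b_{\ell,i})$. By (6) and rotation invariance, multiplying a polynomial $G$ of degree at most $j$ by $a\cdot z+b$ increases $\|G\omega\|$ by a factor of at most $(s|a|+|b|)\sqrt{j+1}$. Since $B\le s/4$,
$$\|H_i^2\omega\|\le\sqrt{24}\,s^4(5/4+|w_i|)^2.$$
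Put $D_\ell=\sum_i\mathbb E\big(Y_{\ell,i}-f_{\ell,i}(Y_{\ell-1})\big)_+$. Its $i$th term is at most $(\mathbb EH_i(Y_{\ell-1},Y_\ell)^2)^{1/4}$. Using (6), $\sum_i|w_i|\le d\Lambda$ and concavity of the square root,
$$D_\ell\le(e^\kappa\sqrt{24})^{1/4}s\,\varepsilon_\ell^{1/4}\sum_i(5/4+|w_i|)^{1/2}\le2.3\,ds\sqrt\Lambda\,\varepsilon_\ell^{1/4}.\tag{15}$$

**Propagation.** Apply $|a|=2a_+-a$ first to the activation errors and then to the preactivation errors. This gives
$$e_\ell\le q_\ell+2D_\ell+2\sum_i\mathbb E\big(w_i\cdot(Y_{\ell-1}-X_{\ell-1})\big)_+\le q_\ell+2D_\ell+\Lambda(e_{\ell-1}+q_{\ell-1}).$$
Put $S_\ell=e_\ell+q_\ell$, so that $S_0=0$. Since $\varepsilon_\ell\le\sqrt2$, we have $\varepsilon_\ell\le1.3\,\varepsilon_\ell^{1/4}$. With (14) and (15),
$$(1-4\kappa)S_\ell\le(1+4\kappa)\Lambda S_{\ell-1}+7.2\,ds\sqrt\Lambda\,\varepsilon_\ell^{1/4}.$$
Now $(1-4\kappa)^{-1}\le4/3$ and $\big(\frac{1+4\kappa}{1-4\kappa}\big)^L\le e^{2/3}<2$. Iterating gives $S_\ell\le20\,ds\,\Lambda^L\sum_j\varepsilon_j^{1/4}$. By Jensen's inequality, the sum is at most $L\,\mathcal L(Y)^{1/8}$. ∎

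## B Related Work and Additional Discussion

**Path law matching and local marginals.** The loss and the qualitative theorem that we strengthen are due to PLM. It is classical that two overlapping marginals have a unique gluing when one of them is induced by a map (Ambrosio et al., 2008, Lemma 5.3.2). The sufficiency part of Theorem 4.1 uses the same argument. Daskalakis & Pan (2016) and Ding et al. (2020) bound joint divergences by local ones for laws that factorize over a common graph. Our steered law need not factorize.

**Inverse bounds for MMD.** Vayer & Gribonval (2023) obtain Hölder bounds on classes of regular densities. A network path law is supported on a graph and has no density. The bounds of Letrouit & Mérigot (2026) and Pegoraro (2026) allow singular laws, but their Wasserstein exponents decay with dimension and do not apply to the Gaussian kernel. These works treat much larger classes of pairs than ours, so their impossibility results are consistent with Theorem 4.3.

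**Recovery of graphs from moments.** Polynomials that vanish on a graph, or are minimized along it, are used by Marx et al. (2019) and Henrion et al. (2023). Henrion & Lasserre (2020) recover graphs from partial moment data. Putinar (2020) proves stability for sets determined by finitely many moments. The equation $y(y-u)=0$ is a standard tool in the verification of ReLU networks (Raghunathan et al., 2018). Our certificates build on these ideas, and the first step of Lemma A.3 is the usual duality for truncated moment problems. To our knowledge, the new elements are the propagation through depth without loss of exponent, the resulting bounds for arbitrary steered laws, and the matching lower bounds.
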